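\documentclass[11pt,fleqn,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,braket,accents}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\rank}{R}
\DeclareMathAccent{\wtilde}{\mathord}{largesymbols}{"65}
\DeclareMathOperator{\arank}{\underaccent{\wtilde}{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
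\newcommand{\cL}{\mathcal{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Kbar}[1]{\overline{\mathcal{K}_{#1}}}
\newcommand{\qtheta}{\tilde{\vartheta}}
\newcommand{\prank}{\overline{\xi}_f}
\newcommand{\Proj}[1]{\ket{#1}\!\bra{#1}}

\title{Maximal points in the entanglement-assisted asymptotic\\ spectrum of non-commutative graphs,\\ and the cost of zero-error simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Zuiddam (IEEE Trans.\ Inf.\ Theory, 2021) introduced the asymptotic spectrum of non-commutative graphs under entanglement-assisted cohomomorphisms. Its pointwise maximum is the asymptotic rank. This measures the classical communication needed to replace a quantum channel in zero-error tasks, when any finite-dimensional entangled state is free.

We prove that this spectrum has no largest element, and that the asymptotic rank is as far from multiplicative as it can be. For all integers $m,t\geq 2$ and all $\epsilon>0$ we construct $t$ non-commutative graphs, each of asymptotic rank at least $m-\epsilon$, whose tensor product has asymptotic rank at most $2^{t-1}m+\epsilon$. The factor $2^{t-1}$ is optimal. We then show that, next to a suitable second channel, the marginal cost of any non-commutative graph is arbitrarily close to its quantum Lov\'asz number. Hence no other supermultiplicative lower bound on the rank dominates that number. For tensor products of non-commutative graphs of codimension one, we give a formula for the asymptotic rank in terms of R\'enyi entropies, up to an additive $4$ in each factor.

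Graphs behave differently. We show that the complement of the projective rank belongs to the entanglement-assisted spectrum of graphs, which answers a question of Li and Zuiddam, and that it is the largest element there.
\end{abstract}

\section{Introduction}
The subject of this paper is the \emph{asymptotic rank} of quantum channels in Strassen's theory of asymptotic spectra~\cite{Str88}. In a commutative semiring with a Strassen preorder $\leq$, the rank and the asymptotic rank of an element $a\geq 1$ are
\[
\rank(a)\coloneqq\min\{m\in\N: a\leq m\},\qquad \arank(a)\coloneqq\lim_{n\to\infty}\rank(a^n)^{1/n}.
\]
Strassen's theorem expresses $\arank(a)$ as the maximum of $\phi(a)$ over the \emph{asymptotic spectrum}, the set of monotone semiring homomorphisms $\phi$ to $\R_{\geq0}$. The best possible form of this theorem would have a single $\phi$ attain the maximum for every $a$. The asymptotic rank would then be multiplicative.

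This is what happens for graphs under the cohomomorphism preorder. There the rank is the clique cover number, its regularization is the fractional clique cover number~\cite{Lov75}, and the latter is the largest element of the spectrum~\cite{Zui19}. We ask how much of this survives in the quantum setting.

\subsubsection*{Entanglement-assisted spectra}
Li and Zuiddam~\cite{LZ21} showed that the entanglement-assisted cohomomorphism preorder $\leq_*$ of~\cite{CMR14,Sta16} is a Strassen preorder, both on the semiring $\cG$ of graphs and on the semiring $\cS$ of non-commutative graphs (nc-graphs). They placed the Lov\'asz number $\vartheta$ in the spectrum $\bX(\cG,\leq_*)$ and the quantum Lov\'asz number $\qtheta$ of Duan, Severini and Winter~\cite{DSW13} in the spectrum $\bX(\cS,\leq_*)$. They also proved that every point of the first spectrum extends to a point of the second. They left open whether the complement of the projective rank, $\prank$, is in $\bX(\cG,\leq_*)$.

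Two recent papers have enlarged the known part of $\bX(\cG,\leq_*)$. Mghirbi and Douglas~\cite{MD26} found a continuum of points $\vartheta_\alpha$ between $\vartheta$ and $\prank$. They showed that none of these equals $\prank$, so the question on the projective rank stayed open. Li~\cite{Li26} found a point that is smaller than $\vartheta$ on some graphs. He deduced that the entanglement-assisted Shannon capacity is not multiplicative, so that neither spectrum has a least element. (For nc-graphs, Wang and Duan~\cite{WD18} had already separated this capacity from $\qtheta$.) To our knowledge, the existence of a \emph{largest} element has not been decided for either spectrum.

\subsubsection*{Zero-error simulation}
The rank of an nc-graph $S$ is the size of the smallest noiseless classical channel that, with entanglement, can do every zero-error coding task that a channel with nc-graph $S$ can do. In Stahlke's terminology~\cite{Sta16} it is the entanglement-assisted chromatic number of $S^\perp$. Thus $\log_2\arank(S)$ is a simulation cost in bits per channel use, and the tensor product describes two channels used in parallel.

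When a vanishing error is allowed, the quantum reverse Shannon theorem~\cite{BDH14} identifies the cost of simulating a channel with its entanglement-assisted capacity. That cost is additive. We will see that the zero-error cost is additive for classical channels and not for quantum channels.

\subsubsection*{Overview of our results}
Throughout, rank refers to $\leq_*$, which allows any finite-dimensional entangled state.
\begin{itemize}
\item \emph{Extremal failure of multiplicativity} (Theorem~\ref{thm:extremal}). For all integers $m,t\geq2$ and all $\epsilon>0$ there are nc-graphs $S_1,\dots,S_t$ with
\[
\arank(S_i)\geq m-\epsilon\ \text{ for all } i,\qquad \arank(S_1\otimes\dots\otimes S_t)\leq 2^{t-1}m+\epsilon .
\]
Each channel is arbitrarily expensive alone, but each one after the first adds only about one bit. No nontrivial channel can add less (Proposition~\ref{prop:onebit}). As a consequence, no finite set of spectral points approximates the asymptotic rank (Corollary~\ref{cor:finite}).

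\item \emph{The quantum Lov\'asz number is a marginal cost} (Theorem~\ref{thm:marginal}). We give an explicit family of nc-graphs $T_{m,L}$ such that every nc-graph $S$ satisfies
\[
\qtheta(S)=\inf_{m,L}\frac{\arank(S\otimes T_{m,L})}{\arank(T_{m,L})}.
\]
For example, the pentagon has asymptotic rank $5/2$, while this infimum is $\sqrt5$. It follows that the spectral point $\qtheta$ of~\cite{LZ21} is maximal. In particular, the improvements $\vartheta_\alpha$ and $\prank$ on $\vartheta$ do not extend to improvements on $\qtheta$ (Corollary~\ref{cor:maximal}).

\item \emph{A formula in codimension one} (Theorem~\ref{thm:formula}). Let $\Delta$ be a nonzero traceless Hermitian matrix. Let $\rho$ and $\sigma$ be its positive and negative parts, normalized to trace one, and put $\eta_p(\Delta)=1+2^{|H_p(\rho)-H_p(\sigma)|}$, where $H_p$ is the R\'enyi entropy in bits. Then
\[
\max_{p\in[0,\infty]}\prod_{i=1}^t\eta_p(\Delta_i)\ \leq\ \arank(\Delta_1^\perp\otimes\dots\otimes\Delta_t^\perp)\ \leq\ \max_{p\in[0,\infty]}\prod_{i=1}^t\bigl(\eta_p(\Delta_i)+4\bigr).
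\]
This explains the savings: all factors must be evaluated at the same order $p$.

\item \emph{Graphs} (Theorem~\ref{thm:graphs}). The parameter $\prank$ is the largest element of $\bX(\cG,\leq_*)$.
\end{itemize}

All four upper bounds come from one tool, Theorem~\ref{thm:local}. Suppose that a code uses some of its messages only on a subspace of the shared state $\omega$. We measure that subspace with the tilted state $\omega^p/\Tr\omega^p$. If for each $p$ some code makes this measure small, then those messages are asymptotically almost free. The code may depend on $p$.

Several ingredients have earlier sources. The entropy lower bound follows van Dam and Hayden~\cite{vDH02}. Shared states with a widely spread spectrum appear in embezzlement~\cite{vDH03} and in~\cite{BDH14}. Passing from inequalities between power sums to an auxiliary state, by positivity of polynomials, is an idea from catalytic majorization~\cite{Tur07}. Theorem~\ref{thm:marginal} is a counterpart for the rank of the identity $\sup_H\alpha(G\boxtimes H)/\vartheta(G\boxtimes H)=1$ of Ac\'in, Duan, Roberson, Sainz and Winter~\cite{ADR17}.

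\subsubsection*{Organization of this paper}
Section~\ref{sec:prelim} collects the definitions and the known results that we use. Section~\ref{sec:bounds} proves our general lower and upper bounds on the asymptotic rank. We apply them to graphs in Section~\ref{sec:graphs} and to nc-graphs in Section~\ref{sec:nc}. Appendix~\ref{app} constructs the codes needed for Theorem~\ref{thm:formula}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Non-commutative graphs and their asymptotic rank}
All Hilbert spaces are complex, nonzero and finite-dimensional. We write $\cL(A)$ for the operators on $A$, and $[m]=\{1,\dots,m\}$. A state is a positive semidefinite operator of trace one.

An nc-graph is a subspace $S\subseteq\cL(A)$ that contains $I$ and is closed under adjoints. Its Hilbert--Schmidt complement $S^\perp$ is closed under adjoints and consists of traceless operators. The nc-graph of diagonal $m\times m$ matrices is written $\Kbar{m}$. Up to unitary equivalence, and with a zero adjoined, nc-graphs form a semiring $\cS$ under $\oplus$ and $\otimes$. The element $\Kbar{m}$ plays the role of the number $m$.

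\begin{definition}[\cite{Sta16,LZ21}]\label{def:preorder}
Let $S\subseteq\cL(A)$ and $T\subseteq\cL(B)$ be nc-graphs. We write $S\leq_*T$ if there are a positive definite state $\omega$ on a space $A_0$ and operators $K_i:A\otimes A_0\to B$ with $\sum_iK_i^\dagger K_i=I$, such that $K_i(X\otimes\omega)K_j^\dagger\in T^\perp$ for all $X\in S^\perp$ and all $i,j$.
\end{definition}

We put $\rank(S)=\min\{m:S\leq_*\Kbar{m}\}$ and $\arank(S)=\lim_n\rank(S^{\otimes n})^{1/n}$.

\begin{theorem}[\cite{Str88,LZ21}]\label{thm:dual}
Every nc-graph $S$ satisfies $\arank(S)=\max\{\phi(S):\phi\in\bX(\cS,\leq_*)\}$.
\end{theorem}

\subsection{Graphs and the projective rank}
Call two vertices of a graph \emph{distinguishable} if they are distinct and non-adjacent. The nc-graph $S_G$ of a graph $G$ is defined by letting $S_G^\perp$ be the span of the operators $\ket{g}\!\bra{g'}$ with $g,g'$ distinguishable.

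For graphs, $G\leq_*H$ means that there are a positive definite matrix $\rho$ and positive semidefinite matrices $\rho_g^h$ such that
\begin{gather}
\textstyle\sum_{h\in V(H)}\rho_g^h=\rho\quad\text{for all } g\in V(G),\label{eq:hom1}\\
\rho_g^h\rho_{g'}^{h'}=0\quad\text{if $g,g'$ are distinguishable and $h,h'$ are not.}\label{eq:hom2}
\end{gather}
By~\cite{LZ21}, the map $G\mapsto S_G$ is a semiring homomorphism, and $G\leq_*H$ is equivalent to $S_G\leq_*S_H$. Moreover, restriction maps $\bX(\cS,\leq_*)$ onto $\bX(\cG,\leq_*)$.

The parameter $\prank(G)$ of Man\v{c}inska and Roberson~\cite{MR16} is the infimum of $d/r$ over all families $(Q_g)_{g\in V(G)}$ of rank-$r$ projectors on $\C^d$ with $Q_gQ_{g'}=0$ for distinguishable $g,g'$. We call such a family a $d/r$-family for $G$. It is known that $\prank$ is a semiring homomorphism $\cG\to\R_{\geq0}$~\cite{CMR14,Zui19}.

\subsection{Quantum Lov\'asz number}
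Let $A'$ be a copy of $A$ and let $\ket{\Phi}=\sum_i\ket{i}\ket{i}\in A\otimes A'$. For an nc-graph $S\subseteq\cL(A)$ we have
\begin{align}
\qtheta(S)&\coloneqq\sup\{\|I+Z\|: k\geq1,\ Z\in S^\perp\otimes\cL(\C^k),\ I+Z\geq0\}\label{eq:primal}\\
&\phantom{:}=\min\{\|\Tr_AY\|: Y\in S\otimes\cL(A'),\ Y\geq\Proj{\Phi}\},\label{eq:dual}
\end{align}
by~\cite[Theorems 8 and 9]{DSW13}, where $\|\cdot\|$ is the operator norm. This function satisfies $\qtheta(S_G)=\vartheta(G)$, and it belongs to $\bX(\cS,\leq_*)$~\cite{DSW13,Sta16,LZ21}.

\subsection{R\'enyi entropies and positive polynomials}
For a state $\rho$ with nonzero eigenvalues $\rho_i$, let
\[
r_p(\rho)\coloneqq2^{H_p(\rho)}=\Bigl(\sum_i\rho_i^p\Bigr)^{1/(1-p)},\qquad p\in[0,\infty],
\]
where the values at $p=1$ and $p=\infty$ are limits. Thus $r_0(\rho)$ is the matrix rank of $\rho$, and $r_\infty(\rho)=1/\|\rho\|$. We have $1\leq r_p(\rho)\leq r_0(\rho)$ and $r_p(\rho\otimes\sigma)=r_p(\rho)r_p(\sigma)$. By Schur concavity, $r_p$ does not decrease when a state is replaced by an average of unitary conjugates of itself.

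We will also use the one-variable case of P\'olya's theorem.

\begin{theorem}[{\cite[Theorem 56]{HLP52}}]\label{thm:polya}
Let $f$ be a real Laurent polynomial with $f(z)>0$ for all $z>0$. Then $(1+z)^Nf(z)$ has nonnegative coefficients for all large $N$.
\end{theorem}

\section{Lower and upper bounds on the asymptotic rank}\label{sec:bounds}
\subsection{Codes}
A \emph{code} for $S\subseteq\cL(A)$ with $m$ messages consists of a positive definite operator $\omega$ on a space $A_0$ and positive semidefinite operators $E_1,\dots,E_m$ on $A\otimes A_0$, such that
\begin{equation}\label{eq:code}
\textstyle\sum_aE_a=I,\qquad E_a(X\otimes\omega)E_a=0\quad\text{for all } a\in[m],\ X\in S^\perp.
\end{equation}
Here $\omega$ is the sender's half of the shared state, and its normalization is irrelevant. The sender measures it together with her input and transmits the outcome. The second condition depends only on the range of $E_a$.

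\begin{lemma}\label{lem:code}
We have $S\leq_*\Kbar{m}$ if and only if $S$ has a code with $m$ messages.
\end{lemma}
\begin{proof}
Given operators $K_i$ as in Definition~\ref{def:preorder}, we have $\bra{a}K_i(X\otimes\omega)K_j^\dagger\ket{a}=0$ for $X\in S^\perp$. So $E_a=\sum_iK_i^\dagger\Proj{a}K_i$ satisfies~\eqref{eq:code}. Conversely, write $E_a=\sum_iv_{a,i}v_{a,i}^\dagger$ with $v_{a,i}\in\ran E_a$, and put $K_{a,i}=\ket{a}v_{a,i}^\dagger$. Then $K_{a,i}(X\otimes\omega)K_{a',j}^\dagger$ is a multiple of $\ket{a}\!\bra{a'}$, and it is zero when $a=a'$.
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $S_1,\dots,S_t$ be nc-graphs, and let $\rho_i,\sigma_i$ be states with $\rho_i-\sigma_i\in S_i^\perp$. For every $p\in[0,\infty]$,
\[
\arank(S_1\otimes\dots\otimes S_t)\geq\prod_{i=1}^t\frac{r_p(\sigma_i)}{r_p(\rho_i)}.
\]
\end{lemma}
\begin{proof}
Take a code with $m$ messages for an nc-graph $S$, with $\Tr\omega=1$. For a state $\rho$ define
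\[
\textstyle\hat\rho=\bigoplus_aE_a^{1/2}(\rho\otimes\omega)E_a^{1/2}.
\]
This is the block diagonal part of $V(\rho\otimes\omega)V^\dagger$, where $V=\sum_a\ket{a}\otimes E_a^{1/2}$ is an isometry. The block diagonal part of a matrix is an average of its unitary conjugates, so $r_p(\hat\rho)\geq r_p(\rho)r_p(\omega)$.

On the other hand, $\hat\rho$ has the same eigenvalues as $\bigoplus_a(\rho\otimes\omega)^{1/2}E_a(\rho\otimes\omega)^{1/2}$. Averaging this over the cyclic shifts of the blocks gives $\frac1mI_m\otimes\rho\otimes\omega$. Hence $r_p(\hat\rho)\leq m\,r_p(\rho)r_p(\omega)$.

If $\rho-\sigma\in S^\perp$, then $\hat\rho=\hat\sigma$ by~\eqref{eq:code}. We conclude that $\rank(S)\geq r_p(\sigma)/r_p(\rho)$.

Now $\rho_i$ and $\sigma_i$ define the same linear functional on $S_i$. So $(\bigotimes_i\rho_i)^{\otimes n}$ and $(\bigotimes_i\sigma_i)^{\otimes n}$ define the same functional on $(\bigotimes_iS_i)^{\otimes n}$. Apply the bound to these states and take $n$-th roots.
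\end{proof}

\subsection{Codes with spare messages}
\begin{definition}
Let $b>1$. A \emph{$(c,M)$-code in base $b$} is a code with $c+M$ messages together with a projector $\Pi$ on $A_0$, such that
\begin{gather}
\text{every eigenvalue of $\omega$ is an integer power of $b$, and } \Pi\omega=\omega\Pi,\\
\ran E_a\subseteq A\otimes\ran\Pi\quad\text{for all } a>c.
\end{gather}
The first $c$ messages are \emph{ordinary} and the others are \emph{spare}. The \emph{weight} of the code is the function
\[
\mu(p)\coloneqq\frac{\Tr(\Pi\omega^p)}{\Tr(\omega^p)},
\]
which we extend by continuity from $\R$ to $[-\infty,\infty]$.
\end{definition}

We may increase $c$ or $M$ by adding zero operators. We may also regard a $(c,M)$-code as a $(c+M,0)$-code of weight zero.

\begin{lemma}\label{lem:product}
Suppose that each $S_i$ has a $(c_i,M_i)$-code in base $b$ with weight $\mu_i$. Then $\bigotimes_iS_i$ has a code in base $b$ with $\prod_ic_i$ ordinary messages, at most $\prod_i(c_i+M_i)$ spare messages, and weight at most $\sum_i\mu_i$.
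\end{lemma}
\begin{proof}
The space $(\bigotimes_iS_i)^\perp$ is spanned by elementary tensors whose $i$-th factor lies in $S_i^\perp$ for some $i$. So the tensor product of the codes is a code. Call a tuple of messages ordinary if all its entries are ordinary, and take $\Pi=I-\bigotimes_i(I-\Pi_i)$. The weight is $1-\prod_i(1-\mu_i)\leq\sum_i\mu_i$.
\end{proof}

\begin{theorem}\label{thm:local}
Fix $b>1$ and integers $c,k\geq1$ and $M\geq0$. Suppose that for every $p\in[-\infty,\infty]$ the nc-graph $S$ has a $(c,M)$-code in base $b$ with $\mu(p)<1/k$. Then
\[
\Kbar{k}\otimes S\leq_*\Kbar{kc+M},\qquad\text{and hence}\qquad\arank(S)\leq c+\frac Mk .
\]
\end{theorem}
\begin{proof}
We first combine the given codes into one in which $\Pi$ takes up at most a $1/k$ fraction of every eigenspace of $\omega$.

By compactness, there are finitely many of the codes, indexed by $i\in[s]$, and a number $\delta>0$ such that $\min_i\mu_i(p)\leq1/k-\delta$ for all $p$. Define Laurent polynomials by
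\[
w_i(b^p)=\Tr(\omega_i^p),\qquad v_i(b^p)=\Tr(\Pi_i\omega_i^p).
\]
The coefficient of $z^j$ in $w_i$ is the dimension of the $b^j$-eigenspace of $\omega_i$. In $v_i$ it is the rank of $\Pi_i$ on that eigenspace. Therefore
\[
\textstyle g_i\coloneqq(2w_i-v_i)^N\prod_{l\neq i}w_l^{N+1}
\]
is nonzero and has coefficients in $\N$. At $z=b^p$ we have
\[
\sum_ig_i\,(w_i-kv_i)=\Bigl(\prod_lw_l^{N+1}\Bigr)\sum_i\bigl(2-\mu_i(p)\bigr)^N\bigl(1-k\mu_i(p)\bigr).
\]
In the last sum, one term is at least $k\delta(2-1/k+\delta)^N$. A negative term has $\mu_i(p)>1/k$, so it is at least $-k(2-1/k)^N$. For large $N$, the Laurent polynomial $\sum_ig_i(w_i-kv_i)$ is therefore positive on $(0,\infty)$. By Theorem~\ref{thm:polya}, after multiplying all $g_i$ by a common power of $1+z$, its coefficients are nonnegative.

Let $\tau_i$ be a positive diagonal matrix with $\Tr(\tau_i^p)=g_i(b^p)$ for all $p$. Writing $E_{i,a}$ for the operators of the $i$-th code, put
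\[
\textstyle\omega=\bigoplus_i\omega_i\otimes\tau_i,\qquad\Pi=\bigoplus_i\Pi_i\otimes I,\qquad E_a=\bigoplus_iE_{i,a}\otimes I.
\]
This is a $(c,M)$-code for $S$. The nonnegativity of the coefficients says that each eigenspace of $\omega$ has dimension at least $k$ times the rank of $\Pi$ on it.

We now let $k$ copies of $S$ share their spare messages. Working in each eigenspace, choose unitaries $U_1,\dots,U_k$ that commute with $\omega$, such that the projectors $\Pi^{(j)}=U_j\Pi U_j^\dagger$ are pairwise orthogonal. For each $j$, the operators $E_a^{(j)}=(I\otimes U_j)E_a(I\otimes U_j)^\dagger$ form a code for $S$ with the same $\omega$. On $\C^k\otimes A\otimes A_0$ consider the $kc+M$ operators
\[
\Proj{j}\otimes E_a^{(j)}\quad(j\in[k],\ a\leq c),\qquad\qquad\textstyle\sum_j\Proj{j}\otimes E_a^{(j)}\quad(a>c).
\]
They sum to the identity. The space $(\Kbar{k}\otimes S)^\perp$ is spanned by the operators $\Proj{j}\otimes X$ with $X\in S^\perp$, and the operators $\ket{j}\!\bra{j'}\otimes Y$ with $j\neq j'$ and $Y\in\cL(A)$. Condition~\eqref{eq:code} is immediate, except for a spare message and an operator of the second kind. In that case
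\[
E_a^{(j)}(Y\otimes\omega)E_a^{(j')}=E_a^{(j)}\bigl(Y\otimes\Pi^{(j)}\omega\Pi^{(j')}\bigr)E_a^{(j')}=0.
\]
Lemma~\ref{lem:code} gives the first claim. It follows that $k\phi(S)\leq kc+M$ for all $\phi\in\bX(\cS,\leq_*)$, and Theorem~\ref{thm:dual} gives the second claim.
\end{proof}

\section{Asymptotic rank of graphs}\label{sec:graphs}
For graphs we only need Theorem~\ref{thm:local} with $\omega=I$, where the weight does not depend on $p$.

\begin{theorem}\label{thm:graphs}
The parameter $\prank$ is the largest element of $\bX(\cG,\leq_*)$. In particular, $\arank(S_G)=\prank(G)$ for every graph $G$.
\end{theorem}
\begin{proof}
We first prove that $\prank$ is $\leq_*$-monotone. Let $G\leq_*H$ be witnessed by $n\times n$ matrices $\rho,\rho_g^h$, and let $(Q_h)$ be a $d/r$-family for $H$. Define
\[
\textstyle V_g=\sum_{h}\ran Q_h\otimes\ran\rho_g^h\ \subseteq\ \C^d\otimes\C^n.
\]
Let $g,g'$ be distinguishable. For all $h,h'$ we have $Q_hQ_{h'}=0$ or $\rho_g^h\rho_{g'}^{h'}=0$, by~\eqref{eq:hom2}. So $V_g\perp V_{g'}$.

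By~\eqref{eq:hom1}, the ranges of the $\rho_g^h$ for fixed $g$ span $\C^n$. Choose a basis $e_1,\dots,e_n$ with $e_l\in\ran\rho_g^{h_l}$. The sum of the spaces $\ran Q_{h_l}\otimes e_l$ is direct, so $\dim V_g\geq rn$. Projectors onto $rn$-dimensional subspaces of the $V_g$ form a $dn/rn$-family for $G$. Hence $\prank(G)\leq\prank(H)$, and $\prank\in\bX(\cG,\leq_*)$.

Since every point of $\bX(\cG,\leq_*)$ extends to $\cS$, it remains to prove that $\arank(S_G)\leq\prank(G)$. We use a covering argument in the spirit of~\cite{Lov75}. Let $G$ have $N$ vertices, let $(Q_g)$ be a $d/r$-family for $G$, and let $c=\lfloor2(d/r)\ln N\rfloor+1$. Take $\omega=I$ on $(\C^d)^{\otimes c}$. The ordinary messages are
\[
\textstyle\sum_g\Proj{g}\otimes(I-Q_g)^{\otimes(a-1)}\otimes Q_g\otimes I^{\otimes(c-a)},\qquad a\in[c],
\]
and the spare messages are $\Proj{g}\otimes(I-Q_g)^{\otimes c}$ for $g\in V(G)$. These operators sum to the identity. They satisfy~\eqref{eq:code} because $Q_gQ_{g'}=0$ for distinguishable $g,g'$.

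Let $\Pi$ project onto the sum of the ranges of the operators $(I-Q_g)^{\otimes c}$. The weight is at most $N(1-r/d)^c<1/N$. Theorem~\ref{thm:local} with $k=M=N$ gives
\[
\arank(S_G)\leq2(d/r)\ln N+2.
\]
Apply this to the strong power $G^{\boxtimes n}$, which has a $d^n/r^n$-family. Taking $n$-th roots and letting $n\to\infty$, we get $\arank(S_G)\leq d/r$.
\end{proof}

\section{Asymptotic rank of non-commutative graphs}\label{sec:nc}
\subsection{Non-commutative graphs of codimension one}
The nc-graphs of codimension one are the spaces $\Delta^\perp=\{Y:\Tr(\Delta Y)=0\}$, where $\Delta$ is a nonzero traceless Hermitian matrix. After scaling, $\Delta=\rho-\sigma$ for states $\rho,\sigma$ with orthogonal supports. We define
\[
\eta_p(\Delta)\coloneqq1+\max\Bigl\{\frac{r_p(\sigma)}{r_p(\rho)},\frac{r_p(\rho)}{r_p(\sigma)}\Bigr\},\qquad p\in[0,\infty].
\]

\begin{remark}
If $\Delta$ is the adjacency matrix of a graph, then $\eta_\infty$, $\eta_2$ and $\eta_0$ are the lower bounds on the chromatic number due to Hoffman~\cite{Hof70}, to Ando and Lin~\cite{AL15}, and to Elphick and Wocjan~\cite{EW17}. Elphick, Tang and Zhang~\cite{ETZ25} proved bounds from the $p$-th power sums of the positive and negative eigenvalues for general $p$.
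\end{remark}

\begin{lemma}\label{lem:eta}
We have $\qtheta(\Delta^\perp)=\eta_\infty(\Delta)$. Moreover, $\arank(\bigotimes_i\Delta_i^\perp)\geq\prod_i\eta_p(\Delta_i)$ for every $p\in[0,\infty]$.
\end{lemma}
\begin{proof}
In~\eqref{eq:primal} we have $Z=\Delta\otimes Y$ with $Y$ Hermitian. Diagonalizing $Y$, we are left to maximize $\|I+y\Delta\|$ over $-1/\|\rho\|\leq y\leq1/\|\sigma\|$. The maximum is $\eta_\infty(\Delta)$.

For the second claim, let $x=r_p(\rho)$ and $y=r_p(\sigma)$, where we may assume $x\leq y$. The state $\sigma'=(x\rho+y\sigma)/(x+y)$ differs from $\rho$ by a multiple of $\Delta$. For $p\neq1,\infty$, the $p$-th powers of its nonzero eigenvalues sum to
\[
\frac{x^px^{1-p}+y^py^{1-p}}{(x+y)^p}=(x+y)^{1-p}.
\]
Thus $r_p(\sigma')=x+y$, and by continuity this also holds for $p=1,\infty$. So $r_p(\sigma')/r_p(\rho)=\eta_p(\Delta)$, and we apply Lemma~\ref{lem:entropy}.
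\end{proof}

To construct codes for $\Delta^\perp$, we take $\Delta$ and $\omega$ diagonal. Let $U$ index the product basis of $A\otimes A_0$, and let $h(u)$ be the diagonal entry of $\Delta\otimes\omega$ at $u\in U$. A \emph{layer of width $m$} is a function $w:U\to\R_{\geq0}$ together with a partition of its support into blocks $B$, such that
\[
|B|\leq m\qquad\text{and}\qquad\textstyle\sum_{u\in B}w(u)h(u)=0.
\]

\begin{lemma}\label{lem:layer}
For every layer $w$ of width $m$ there are positive semidefinite operators $E_1,\dots,E_m$ with $\sum_aE_a=\diag(w)$ and $E_a(\Delta\otimes\omega)E_a=0$ for all $a$.
\end{lemma}
\begin{proof}
Let $\zeta=e^{2\pi i/m}$. For a block $B=\{u_1,\dots,u_s\}$ put
\[
\textstyle v_{B,a}=m^{-1/2}\sum_{l=1}^s\zeta^{al}\sqrt{w(u_l)}\,\ket{u_l},
\]
and let $E_a=\sum_Bv_{B,a}v_{B,a}^\dagger$. Since $s\leq m$, the off-diagonal terms cancel in $\sum_aE_a$. The number $v_{B,a}^\dagger(\Delta\otimes\omega)v_{B',a}$ vanishes for $B\neq B'$ because the blocks are disjoint. It vanishes for $B=B'$ by the definition of a layer.
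\end{proof}

Our examples are built from the matrix $\Lambda_m=\diag(m-1,-1,\dots,-1)$ of size $m$. The next code needs only two messages at those orders $p$ at which $P$ outweighs $Q$.

\begin{lemma}\label{lem:switch}
Let $m\geq2$, and let $P,Q$ be diagonal matrices whose diagonal entries are integer powers of $b$. Put
\[
\Delta(m,P,Q)\coloneqq\Lambda_m\otimes\bigl(P\oplus(-P)\oplus Q\bigr).
\]
Then $\Delta(m,P,Q)^\perp$ has a $(2,m-2)$-code in base $b$ with weight
\[
\mu(p)=\frac{\Tr Q^p}{\Tr P^p+\Tr Q^p}.
\]
In particular, its rank is at most $m$.
\end{lemma}
\begin{proof}
Take $\omega=P\oplus Q$, and let $\Pi$ project onto the second summand. Up to the order of the basis, $\Delta(m,P,Q)\otimes\omega$ is the tensor product of $\Lambda_m$ with
\[
\bigl[(P\otimes P)\oplus(-P\otimes P)\bigr]\ \oplus\ \bigl[(Q\otimes P)\oplus(-P\otimes Q)\bigr]\ \oplus\ \bigl[(P\oplus Q)\otimes Q\bigr].
\]
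In each of the first two brackets, the two summands have opposite spectra. So the indices that belong to these brackets can be split into pairs with opposite values of $h$. Their indicator function is a layer of width $2$.

The indices that belong to the third bracket split into blocks of size $m$ that carry multiples of $\Lambda_m$. Their indicator function is a layer of width $m$, and it is supported in $A\otimes\ran\Pi$.

Let $E_1,E_2$ and $E_1',\dots,E_m'$ be the operators that Lemma~\ref{lem:layer} gives for these two layers. The layers have disjoint supports, so $E_a(\Delta(m,P,Q)\otimes\omega)E_a'=0$ for $a=1,2$. Therefore $E_1+E_1',\,E_2+E_2',\,E_3',\dots,E_m'$ is the required code.
\end{proof}

\subsection{Extremal failure of multiplicativity}
We begin with the limit on what any example can achieve. It rests on the fact that, with entanglement, every nontrivial channel transmits one bit~\cite{DSW13}.

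\begin{proposition}\label{prop:onebit}
Let $T\subsetneq\cL(A)$ be an nc-graph. Then $\phi(T)\geq2$ for all $\phi\in\bX(\cS,\leq_*)$. Hence $\arank(S\otimes T)\geq2\arank(S)$ for every nc-graph $S$.
\end{proposition}
\begin{proof}
Choose a nonzero Hermitian $\Delta\in T^\perp$. Let $J$ be the inclusion of $A_0=\ran\Delta$ in $A$, and let $\omega$ be proportional to $|\Delta|$ on $A_0$. The operators $K_1=\bra{1}\otimes J$ and $K_2=\bra{2}\otimes\operatorname{sgn}(\Delta)J$ witness $\Kbar{2}\leq_*T$, since $|\Delta|\operatorname{sgn}(\Delta)=\Delta$. The last claim follows from Theorem~\ref{thm:dual}.
\end{proof}

\begin{theorem}\label{thm:extremal}
For all integers $m,t\geq2$ and all $\epsilon>0$, there are nc-graphs $S_1,\dots,S_t$ of codimension one such that
\[
m-\epsilon\leq\arank(S_i)\leq m\ \text{ for all } i,\qquad\arank(S_1\otimes\dots\otimes S_t)\leq2^{t-1}m+\epsilon.
\]
\end{theorem}
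\begin{proof}
Let $k=\lceil m^t/\epsilon\rceil$, and take an integer $b>\max\{(kt)^2,4m^2/\epsilon\}$. For $i\in[t]$ define
\[
P_i=1\oplus b^{-2\cdot8^i}I_{b^4},\qquad Q_i=b^{-8^i}I_{b^3},\qquad\Delta_i=\Delta(m,P_i,Q_i),\qquad S_i=\Delta_i^\perp.
\]
Writing $\tau=8^ip$, we have
\begin{equation}\label{eq:traces}
\Tr P_i^p=1+b^{4-2\tau},\qquad\Tr Q_i^p=b^{3-\tau}.
\end{equation}

We first bound the asymptotic rank of one factor. The upper bound is in Lemma~\ref{lem:switch}. For the lower bound take $p=2\cdot8^{-i}\leq1/4$, so that $\Tr P_i^p=2$ and $\Tr Q_i^p=b$. The positive and negative parts $\Delta_\pm$ of $\Delta_i$ satisfy
\[
\Tr\Delta_+^p=(m-1)^p(b+2)+2(m-1)\leq(m-1)^p(b+2m),\qquad\Tr\Delta_-^p\geq(m-1)b.
\]
Since $\Tr\Delta_+=\Tr\Delta_-$, Lemma~\ref{lem:eta} gives
\[
\arank(S_i)\geq1+\Bigl(\frac{\Tr\Delta_-^p}{\Tr\Delta_+^p}\Bigr)^{1/(1-p)}\geq1+\frac{m-1}{(1+2m/b)^2}\geq m-\frac{4m^2}{b}\geq m-\epsilon.
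\]

We turn to the product. By~\eqref{eq:traces}, the code of Lemma~\ref{lem:switch} for $S_i$ has weight at most $\min\{b^{3-\tau},b^{\tau-1}\}$. This is at most $b^{-1/2}$ unless $1/2<8^ip<7/2$. For a given $p\in[-\infty,\infty]$, at most one index $i$ satisfies these two inequalities.

Regard the code of that index, or of any index if there is none, as an $(m,0)$-code of weight zero. By Lemma~\ref{lem:product}, the product has a $(2^{t-1}m,m^t)$-code in base $b$ with $\mu(p)\leq(t-1)b^{-1/2}<1/k$. Theorem~\ref{thm:local} bounds its asymptotic rank by $2^{t-1}m+m^t/k\leq2^{t-1}m+\epsilon$.
\end{proof}

\begin{corollary}\label{cor:finite}
Let $\phi_1,\dots,\phi_s\in\bX(\cS,\leq_*)$, let $N\geq1$ be an integer and let $\delta>0$. There is an nc-graph $S$ with $\arank(S)\geq N$ and $\phi_l(S)\leq2+\delta$ for all $l\in[s]$. In particular, $\bX(\cS,\leq_*)$ has no largest element.
\end{corollary}
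\begin{proof}
Apply Theorem~\ref{thm:extremal} with $m=N+1$, $\epsilon=1$ and $t>1+s\log m/\log(1+\delta/2)$. For fixed $l$, the numbers $\phi_l(S_i)/2$ are at least $1$ by Proposition~\ref{prop:onebit}, and their product is at most $m$. So at most $\log m/\log(1+\delta/2)$ of them exceed $1+\delta/2$. Some $S_i$ therefore works for all $l$.
\end{proof}

\subsection{The quantum Lov\'asz number as a marginal cost}
At the order $p=\infty$, every nc-graph has a code with about $\qtheta(S)$ ordinary messages. These messages come from the dual program~\eqref{eq:dual}, much as Lov\'asz vectors give rise to the relaxed homomorphisms of~\cite{CMR14}. The spare messages come from teleportation.

\begin{lemma}\label{lem:theta}
Let $S$ be an nc-graph, let $b>1$, and let $c\geq2$ be an integer with $c-1\geq b(\qtheta(S)-1)$. Then, for some $M$, the nc-graph $S$ has a $(c,M)$-code in base $b$ with $\mu(\infty)=0$.
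\end{lemma}
\begin{proof}
Let $Y$ be optimal in~\eqref{eq:dual}, and write
\[
\textstyle Y-\Proj{\Phi}=\sum_{l=1}^n(K_l\otimes I)\Proj{\Phi}(K_l\otimes I)^\dagger
\]
with $K_l\in\cL(A)$. For $X\in\cL(A)$, the operator $\Tr_A((X\otimes I)Y)$ is the transpose of $X+\sum_lK_l^\dagger XK_l$. It vanishes for $X\in S^\perp$ and has norm $\qtheta(S)$ for $X=I$. So the map $W=\sum_lK_l\otimes\ket{l}:A\to A\otimes\C^n$ satisfies
\begin{equation}\label{eq:W}
W^\dagger(X\otimes I)W=-X\quad\text{for all } X\in S^\perp,\qquad\|W\|^2=\qtheta(S)-1.
\end{equation}

Let $A_1=\C\ket{0}\oplus(\C^n\otimes\C^{c-1})$ and $\omega_1=1\oplus b^{-1}I$. Let $s_1,\dots,s_c\in\C^{c-1}$ be the unit vectors of a regular simplex, so that $\sum_as_a=0$ and $\sum_as_as_a^\dagger=\frac{c}{c-1}I$. Define
\[
V_a=c^{-1/2}\bigl(I\otimes\ket{0}+\sqrt b\,W\otimes s_a\bigr):A\to A\otimes A_1.
\]
By~\eqref{eq:W} we have $V_a^\dagger(X\otimes\omega_1)V_a=0$ for $X\in S^\perp$, and
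\[
\sum_aV_aV_a^\dagger=I\otimes\Proj{0}+\frac{b}{c-1}\,WW^\dagger\otimes I\ \leq\ I.
\]
The remainder $B=I-\sum_aV_aV_a^\dagger$ is positive semidefinite and vanishes on $A\otimes\ket{0}$. Elements $X\in S^\perp$ are traceless, so they satisfy $\Tr(B(X\otimes\omega_1))=0$.

Let $A_2$ be a copy of $A\otimes A_1$, and let $(\beta_j)$ be an orthonormal basis of $(A\otimes A_1)\otimes A_2$ that consists of maximally entangled vectors. Put $v_j=(B^{1/2}\otimes I)\beta_j$. Then $\sum_jv_jv_j^\dagger=B\otimes I$, and for $X\in S^\perp$,
\[
v_j^\dagger(X\otimes\omega_1\otimes I)v_j=\frac{\Tr(B(X\otimes\omega_1))}{\dim A_2}=0.
\]
On $A_0=A_1\otimes A_2$ take $\omega=\omega_1\otimes I$ and $\Pi=(I-\Proj{0})\otimes I$. The ordinary messages are $V_aV_a^\dagger\otimes I$ and the spare messages are $v_jv_j^\dagger$. Since $\Pi$ vanishes on the top eigenspace of $\omega$, we have $\mu(\infty)=0$.
\end{proof}

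We pair this code with a channel that is expensive only at large orders. For integers $m\geq2$ and $L\geq1$, let
\[
T_{m,L}\coloneqq\Delta(m,\,2^{-m}I_L,\,1)^\perp.
\]

\begin{theorem}\label{thm:marginal}
We have $\qtheta(T_{m,L})=\arank(T_{m,L})=m$. For every nc-graph $S$,
\[
\qtheta(S)=\inf_{m,L}\frac{\arank(S\otimes T_{m,L})}{\arank(T_{m,L})}.
\]
\end{theorem}
\begin{proof}
The extreme eigenvalues of $\Delta(m,2^{-m}I_L,1)$ are $m-1$ and $-1$. By Lemmas~\ref{lem:eta} and~\ref{lem:switch},
\[
m=\qtheta(T_{m,L})\leq\arank(T_{m,L})\leq m.
\]
Since $\qtheta$ is a spectral point, we also get $\arank(S\otimes T_{m,L})\geq m\,\qtheta(S)$.

For the other direction, fix $n\geq1$ and let $c=\lceil2\qtheta(S)^n\rceil$. By Lemma~\ref{lem:theta}, $S^{\otimes n}$ has a $(c,M)$-code in base $2$ with $\mu(\infty)=0$. Put $k=c+M$ and $m=2k$. Choose $p_0\in\R$ such that this code has weight less than $1/k$ for all $p\geq p_0$. Take $L>k2^{mp_0}$ and $T=T_{m,L}$. The code of Lemma~\ref{lem:switch} for $T$ has weight $1/(1+L2^{-mp})$, which is less than $1/k$ for all $p\leq p_0$.

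We apply Lemma~\ref{lem:product} in two ways.
\begin{itemize}
\item For $p\geq p_0$, regard the code for $T$ as an $(m,0)$-code. The product has $cm$ ordinary messages.
\item For $p\leq p_0$, regard the code for $S^{\otimes n}$ as a $(k,0)$-code. The product has $2k\leq cm$ ordinary messages.
\end{itemize}
In both cases $S^{\otimes n}\otimes T$ has a $(cm,km)$-code in base $2$ with $\mu(p)<1/k$. By Theorem~\ref{thm:local},
\[
\arank(S^{\otimes n}\otimes T)\leq(c+1)m\leq4m\,\qtheta(S)^n.
\]
Hence every $\phi\in\bX(\cS,\leq_*)$ satisfies
\[
\phi(S\otimes T)^n=\phi(S^{\otimes n}\otimes T)\,\phi(T)^{n-1}\leq4m^n\,\qtheta(S)^n.
\]
So $\arank(S\otimes T)\leq4^{1/n}m\,\qtheta(S)$, and $n$ was arbitrary.
\end{proof}

\begin{corollary}\label{cor:maximal}
Let $F$ be a function on nc-graphs with $\qtheta\leq F\leq\rank$, such that $F(S\otimes T)\geq F(S)F(T)$ for all $S,T$. Then $F=\qtheta$. In particular, $\qtheta$ is a maximal element of $\bX(\cS,\leq_*)$.
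\end{corollary}
\begin{proof}
Taking tensor powers shows that $F\leq\arank$. Hence $mF(S)\leq F(S)F(T_{m,L})\leq\arank(S\otimes T_{m,L})$, and Theorem~\ref{thm:marginal} gives $F(S)\leq\qtheta(S)$.
\end{proof}

\begin{example}
The pentagon has $\vartheta(C_5)=\sqrt5$ and $\prank(C_5)=5/2$ (see, e.g.,~\cite{MD26}). By Theorem~\ref{thm:graphs}, tensoring with $S_{C_5}$ multiplies the asymptotic rank of every classical channel by exactly $5/2$. By Theorem~\ref{thm:marginal}, there are quantum channels for which the factor is arbitrarily close to $\sqrt5$.
\end{example}

\subsection{A formula for products in codimension one}
Finally, we show that the lower bound of Lemma~\ref{lem:eta} is always nearly attained.

\begin{lemma}\label{lem:general}
Let $\Delta$ be a nonzero traceless Hermitian matrix and let $b>1$. There is an $M$ with the following property. For all $p\in[-\infty,\infty]$ and $\delta>0$, the nc-graph $\Delta^\perp$ has a $(c,M)$-code in base $b$ with
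\[
c\leq b^2\bigl(\eta_{\max\{p,0\}}(\Delta)+4\bigr)\qquad\text{and}\qquad\mu(p)<\delta.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:formula}
Let $\Delta_1,\dots,\Delta_t$ be nonzero traceless Hermitian matrices. Then
\[
\max_{p\in[0,\infty]}\prod_{i=1}^t\eta_p(\Delta_i)\ \leq\ \arank(\Delta_1^\perp\otimes\dots\otimes\Delta_t^\perp)\ \leq\ \max_{p\in[0,\infty]}\prod_{i=1}^t\bigl(\eta_p(\Delta_i)+4\bigr).
\]
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:eta}. Let $C$ be the right-hand side, and fix $b>1$. By Lemmas~\ref{lem:general} and~\ref{lem:product}, there is an $M$ such that for all $p$ and $k$ the product has a $(\lfloor b^{2t}C\rfloor,M)$-code in base $b$ with $\mu(p)<1/k$. By Theorem~\ref{thm:local}, its asymptotic rank is at most $b^{2t}C+M/k$. Let $k\to\infty$ and then $b\to1$.
\end{proof}

The matrices in Theorem~\ref{thm:extremal} are large. If we give up the optimal constant $2$, the dimension can be linear in the rank and independent of $t$.

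\begin{example}
For every $N\geq2$ there is an infinite sequence of nc-graphs $S_1,S_2,\ldots\subseteq\cL(\C^{2N})$ with $\arank(S_i)\geq N$ for all $i$, and $\arank(S_1\otimes\dots\otimes S_t)\leq6^{t-1}(N+5)$ for all $t$.
\end{example}
\begin{proof}
Let $u\geq2$ and $\gamma_i=\exp(-u^{2i})$ for $i\geq0$. Let $\rho_i$ be the state on $\C^N$ that is proportional to $\diag(1,\gamma_i,\dots,\gamma_i)$, and put $S_i=(\rho_i\oplus(-\rho_{i-1}))^\perp$. At $p=u^{1-2i}\leq1/2$ we have $\gamma_{i-1}^p=e^{-1/u}$ and $\gamma_i^p=e^{-u}$. Therefore
\[
r_p(\rho_{i-1})\geq Ne^{-2/u},\qquad r_p(\rho_i)\leq(1+Ne^{-u})^2.
\]
For large $u$ the ratio is at least $N-1$, so $\arank(S_i)\geq N$ for all $i$.

The state $\rho_{i-1}$ is a mixture of $\rho_i$ and $I/N$, and hence an average of unitary conjugates of $\rho_i$. So for every $p$ the numbers $x_i=r_p(\rho_{i-1})/r_p(\rho_i)$ are at least $1$. Their product telescopes and is at most $N$. Since $(x+5)(y+5)\leq6(xy+5)$ for $x,y\geq1$, Theorem~\ref{thm:formula} gives the bound.
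\end{proof}

\begin{remark}
We do not know whether the additive constant $4$ in Theorem~\ref{thm:formula} can be removed. Nor do we have a formula for the asymptotic rank of a general nc-graph.
\end{remark}

\appendix
\section{Proof of Lemma~\ref{lem:general}}\label{app}
We may assume that $\Delta=\rho-\sigma$ is a diagonal $n\times n$ matrix, where $\rho$ and $\sigma$ are states with orthogonal supports. Choose an integer $D\geq1$ such that their nonzero eigenvalues all lie in $[b^{-D},1]$. Put $x=\eta_{\max\{p,0\}}(\Delta)-1$, so that $1\leq x\leq b^D$. We must use at most $b^2(x+5)$ ordinary messages. The number of spare messages must be bounded in terms of $\Delta$ and $b$ alone.

For $p=\infty$, apply Lemma~\ref{lem:theta} with $c=\lceil bx\rceil+1$. This is allowed because $\qtheta(\Delta^\perp)=x+1$, and the same code serves for all $\delta$.

For the other orders we find layers that sum to the constant function $1$ on $U$. By Lemma~\ref{lem:layer} they give a code, in which a layer of width $m$ contributes $m$ messages. Each index with $h(u)=0$ is added to an ordinary layer, as a block of size one with $w(u)=1$. We ignore these indices from now on.

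Our layers arise as follows. An \emph{edge} joins an index with $h>0$ to an index with $h<0$, and it carries a nonnegative \emph{flow}. Suppose that a set of edges forms vertex-disjoint stars with at most $r$ edges each. Let $w(u)$ be the total flow on its edges at $u$, divided by $|h(u)|$. Then $w$ is a layer of width $r+1$, with one block for each star.

\subsubsection*{Orders $-\infty\leq p\leq0$}
Replacing $\Delta$ by $-\Delta$ if necessary, assume that it has $n_+$ positive and $n_-\geq n_+$ negative diagonal entries. Then $x=n_-/n_+$. Choose a map $\pi$ that sends the positive positions injectively to negative positions, and the negative positions at most $\lceil x\rceil$-to-one to positive positions.

Let $\gamma=b^{-D}$ and $\omega=\diag(1,\gamma,\dots,\gamma^J)$. The indices are the pairs $(i,j)$ with $0\leq j\leq J$, and $h(i,j)=\Delta_{ii}\gamma^j$. For $j\geq1$, join $(i,j)$ by an edge to its \emph{parent} $(\pi(i),j-1)$.

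For $j=J,J-1,\dots,0$ in turn, define $f(i,j)$ to be $|h(i,j)|$ minus the sum of $f$ over the children of $(i,j)$. By induction, $0\leq f\leq|h|$. Indeed, the children of $(i,j)$ all have the same sign, so their values of $|h|$ sum to at most $\gamma^{j+1}\leq|h(i,j)|$. Let the edge from $u$ to its parent carry the flow $f(u)$.

The edges with a positive parent form vertex-disjoint stars with at most $\lceil x\rceil$ edges each. The edges with a negative parent form a matching. These two layers give $\lceil x\rceil+3$ ordinary messages. Their sum $w$ equals $1$ at the indices with $j\geq1$, and it is at most $1$ at the indices with $j=0$.

Since $\sum_uh(u)=\sum_uw(u)h(u)=0$, the function $1-w$ is a layer of width $n$ with at most one block. It gives $n$ spare messages, with $\Pi$ the projector onto the coordinate $j=0$. For $p\leq0$ the weight is at most $1/(J+1)$, which is less than $\delta$ for large $J$.

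\subsubsection*{Orders $0<p<\infty$}
Let $J$ be a large integer and let $L=(J+1)b^{J+1}$. For $0\leq j\leq J$, let $\omega$ have the eigenvalue $b^{-j}$ with multiplicity $n_j=\lceil Lb^{pj}\rceil$. The \emph{level} of an index $u\in U$ is the corresponding $j$, and its \emph{height} is $-\log_b|h(u)|$. An index of level $j$ has height between $j$ and $j+D$.

Arrange the positive indices by increasing height, as consecutive half-open intervals of lengths $|h(u)|$ that partition $[0,\Tr\omega)$. Do the same for the negative indices. Join two indices by an edge if their intervals overlap, and let the flow be the length of the overlap. The flows at $u$ then sum to $|h(u)|$.

Consider the edges for which neither interval contains the other. Those in which the positive interval starts first form a matching, and so do the rest. These two layers give four ordinary messages. An interval that is contained in another one has only one edge. So the remaining edges form vertex-disjoint stars, in each of which the center contains the leaves. We now bound the sizes of these stars.

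Let $W(y)$ be the sum of the eigenvalues of $\omega$ that are at least $b^{-y}$. The positive indices of height at most $y$ have total length
\[
\textstyle W_\rho(y)=\sum_i\rho_i\,W(y+\log_b\rho_i),
\]
where the sum is over the nonzero eigenvalues of $\rho$. Define $W_\sigma$ in the same way.

Suppose that $W_\rho(y)\leq W_\sigma(y+s)$. Then a positive interval of height $y$ meets only negative intervals of height at most $y+s$, so it contains at most $b^s$ of them. The same holds with the signs exchanged. We always have $W_\rho(y)\leq W(y)\leq W_\sigma(y+D)$, and likewise with $\rho$ and $\sigma$ exchanged. So a star whose center has height $y$ has at most $b^D$ edges, and all its indices have heights in $[y,y+D]$.

Away from the extreme levels the stars are smaller. Consider the increasing function
\[
F(y)=\frac{b^{(p-1)y}-1}{b^{p-1}-1},
\]
with $F(y)=y$ if $p=1$. It satisfies $F(0)=0$ and $F(j+1)-F(j)=b^{(p-1)j}$. For $0\leq y\leq J$ we have $W(y)=\sum_{j\leq y}n_jb^{-j}$. By the choice of $L$,
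\[
LF(y)\leq LF(\lfloor y\rfloor+1)\leq W(y)\leq LF(\lfloor y\rfloor+1)+J+1\leq LF(y+2).
\]
The definition of $r_p$ gives the identity $\sum_i\rho_iF(y+\log_b\rho_i)=F(y-\log_br_p(\rho))$. Hence, for $D\leq y\leq J$,
\[
LF\bigl(y-\log_br_p(\rho)\bigr)\leq W_\rho(y)\leq LF\bigl(y+2-\log_br_p(\rho)\bigr),
\]
and the same holds for $\sigma$. Take $s=2+\log_bx\leq D+2$. For $D\leq y\leq J-D-2$ we obtain
\[
W_\rho(y)\leq W_\sigma(y+s)\qquad\text{and}\qquad W_\sigma(y)\leq W_\rho(y+s).
\]
So the stars whose center has height in $[D,J-D-2]$ have at most $b^2x$ edges. Their layer gives $\lfloor b^2x\rfloor+1$ ordinary messages, which makes at most $b^2x+5$ in total.

The other stars give $\lfloor b^D\rfloor+1$ spare messages. All their indices have level $j<2D$ or $j>J-2D-2$. Let $\Pi$ project onto the eigenspaces of $\omega$ with these levels. There are at most $4D+2$ of them. Each level contributes $n_jb^{-pj}\in[L,2L]$ to $\Tr\omega^p$, so
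\[
\mu(p)\leq\frac{2(4D+2)}{J+1}.
\]
This is less than $\delta$ for large $J$.\qed

\end{document}
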